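\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bW}{\mathbf W}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Minimax Lower Bound\\ for Linear Independence Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear independence testing asks whether the cross-covariance $\Sigma_{XY}$ of two random vectors $X\in\R^p$ and $Y\in\R^q$ vanishes. Ramdas, Isenberg, Singh and Wasserman proved that, when $(p+q)/n$ is bounded, every test needs a sample size $n$ of order at least $\sqrt{pq}/\|\Sigma_{XY}\|_F^2$. We give a short proof of their theorem. We generate $Y$ by a linear regression on $X$ whose coefficients have independent random signs. One use of Jensen's inequality then bounds the Kullback--Leibler divergence from the null by the second moment of a Gram matrix. The resulting bound on the power is explicit and holds for all $n,p,q$.
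\end{abstract}

\section{Introduction}

One of the first questions to ask about two groups of measurements is whether any linear relation links them. For Gaussian data the question reads:
\begin{quote}
From $n$ independent copies of a Gaussian pair $(X,Y)\in\R^p\times\R^q$, decide whether the cross-covariance matrix $\Sigma_{XY}$ is zero.
\end{quote}
Ramdas, Isenberg, Singh and Wasserman \cite{RISW} gave a minimax lower bound for this problem in high dimensions, with no sparsity assumed. Informally, it says:
\begin{quote}
If $(p+q)/n$ is bounded and $\|\Sigma_{XY}\|_F^2$ is a small multiple of $\sqrt{pq}/n$, then the worst-case power of a test can barely exceed its level.
\end{quote}

Their proof, modeled on that of Cai and Ma \cite{CM}, is the only one we know for general $p,q$. It bounds the chi-square divergence of a mixture of Gaussians with rank-one cross-covariances. To do so it inverts the covariance matrices, finds the eigenvalues of a quadratic form in four dependent Gaussians, and checks that a moment generating function is finite. This leads to $\E(1-a^2UV)^{-n}$, for a small number $a$ and two sums of random signs $U,V$, which is controlled by integrating a tail bound. The eigenvalue calculation can be replaced by a known determinant formula for Gaussian likelihood ratios (see, e.g., \cite{CMW}). Even then, one must check that the formula applies, evaluate the determinant, compare its $n$th power with an exponential, and bound an exponential moment of $UV$.

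The proof given here needs none of these steps. It differs in two choices. First, we let $Y$ be a linear function of $X$ plus standard noise, with $pq$ independent random signs as coefficients. Given $X$, only a mean has changed, and the average over the signs factorizes. Second, we use the Kullback--Leibler divergence and move only the expectation over the noise inside the logarithm. The logarithm then cancels an exponential, and what remains is the mean of a polynomial.

The ingredients have precedents. Random-sign priors, and the Gaussian calculation that turns them into products of hyperbolic cosines, are due to Ingster; see \cite{IS}. For $q=1$, lower bounds in regression with random design were proved by Verzelen and Villers \cite{VV} and by Ingster, Tsybakov and Verzelen \cite{ITV}, who also work with the likelihood ratio conditional on the design. The same model appears in \cite[Section 4.1]{RISW} as evidence of tightness. Applying Jensen's inequality to one mixture component at a time is a known way to bound the entropy of a Gaussian mixture \cite{HBDH,KT}. Our contribution is to combine these ideas so that the theorem of \cite{RISW} follows in a few lines.

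\paragraph{Paper Outline.} Section \ref{sec:def} sets up the problem. Section \ref{sec:thm} contains the theorem and its entire proof. Section \ref{sec:id} is a supplement showing that the bound persists when both marginal covariances are known to be the identity.

\paragraph{Notation.} We write $\N_d(\mu,\Sigma)$ for the Gaussian law on $\R^d$, and $\langle A,B\rangle=\mathrm{tr}(A^TB)$ and $\|A\|_F^2=\langle A,A\rangle$ for matrices. For a random variable $V$, the symbol $\E_V$ averages over $V$ with everything else held fixed. The Kullback--Leibler divergence is $\KL(P\|Q)=\int\log(dP/dQ)\,dP$. We use Pinsker's inequality \cite[Lemma 2.5]{Tsy}: for all probability measures $P,Q$ and every event $A$,
$$
|P(A)-Q(A)|\le\sqrt{\KL(P\|Q)/2}.
$$

\section{Problem Definition}\label{sec:def}

We observe i.i.d.\ pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ from $\N_{p+q}(0,\Sigma)$, where
$$
\Sigma=\begin{bmatrix}\Sigma_X&\Sigma_{XY}\\ \Sigma_{XY}^T&\Sigma_Y\end{bmatrix}
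$$
is positive definite and unknown. The hypotheses are
$$
H_0:\Sigma_{XY}=0\quad\text{vs.}\quad H_1:\Sigma_{XY}\neq0 .
$$
Stack the observations as the rows of $\bX\in\R^{n\times p}$ and $\bY\in\R^{n\times q}$. Let $P_\Sigma$ be the law of $(\bX,\bY)$, and write $P_0$ for the case $\Sigma=I$.

A test is a measurable function $\eta(\bX,\bY)\in\{0,1\}$, with $\eta=1$ meaning rejection. Its power at $\Sigma$ is $P_\Sigma(\eta=1)$. Following \cite{RISW}, $[\eta]_{n,p,q,\alpha}$ denotes the tests that reject with probability at most $\alpha$ under $H_0$.

\begin{remark}
The only property of such a test that we use is $P_0(\eta=1)\le\alpha$. The bounds below therefore hold for the simple null $\Sigma=I$, and for any larger model, Gaussian or not, that contains our distributions.
\end{remark}

\section{Main Theorem}\label{sec:thm}

The alternatives considered in \cite{RISW} are
$$
\Theta(b)=\left\{\Sigma:\ \|\Sigma_{XY}\|_F=b\,\frac{(pq)^{1/4}}{\sqrt{2n}}\right\}.
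$$

\begin{theorem}\label{thm:main}
For all $n,p,q\ge1$, all $b>0$ and every test $\eta\in[\eta]_{n,p,q,\alpha}$,
\begin{equation}\label{eq:main}
\inf_{\Sigma\in\Theta(b)}P_\Sigma(\eta=1)\ \le\ \alpha+\frac{b^2}{4}\sqrt{1+\frac{\min(p,q)+1}{n}} .
\end{equation}
In particular, let $0<\alpha<\beta<1$ and $0<\kappa<\infty$, and put $b=\sqrt{(\beta-\alpha)/(1+\kappa)}<1$. If $(p+q)/n\le\kappa$ for all $n$, then every sequence of tests $\eta\in[\eta]_{n,p,q,\alpha}$ satisfies
$$
\limsup_{n\to\infty}\ \inf_{\Sigma\in\Theta(b)}P_\Sigma(\eta=1)<\beta .
$$
\end{theorem}

The second assertion is Theorem 1 of \cite{RISW}.

\begin{proof}
Since $\min(p,q)+1\le p+q\le\kappa n$, the stated choice of $b$ makes the right side of \eqref{eq:main} at most $\alpha+(\beta-\alpha)/4$. So it suffices to prove \eqref{eq:main}, and by the symmetry between $X$ and $Y$ we may do so with $p$ in place of $\min(p,q)$.

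\medskip\noindent\emph{The alternatives.}
Let $a=b/(\sqrt{2n}\,(pq)^{1/4})$. Take independent random matrices $B,C,\bX,\bW$, where $B$ and $C$ are uniform on $\{-a,a\}^{p\times q}$, and $\bX\in\R^{n\times p}$ and $\bW\in\R^{n\times q}$ have i.i.d.\ standard Gaussian entries. Set
$$
\bY=\bX B+\bW .
$$
Given $B$, the rows of $(\bX,\bY)$ are i.i.d.\ nondegenerate centered Gaussians with $\Sigma_{XY}=B$. Their covariance lies in $\Theta(b)$ because $\|B\|_F=a\sqrt{pq}$. Let $P_1$ be the unconditional law of $(\bX,\bY)$. An infimum is at most an average, so Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\inf_{\Sigma\in\Theta(b)}P_\Sigma(\eta=1)\ \le\ P_1(\eta=1)\ \le\ \alpha+\sqrt{\KL(P_1\|P_0)/2}.
\end{equation}

\medskip\noindent\emph{The divergence.}
The matrix $\bX$ has the same law under $P_0$ and $P_1$. Given $\bX$, the matrix $\bY$ is standard Gaussian under $P_0$ and a randomly shifted standard Gaussian under $P_1$. Hence $L=dP_1/dP_0$ is
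$$
L(\bX,\bY)=\E_C\exp\left\{\langle \bX C,\bY\rangle-\tfrac12\|\bX C\|_F^2\right\}.
$$
Substitute $\bY=\bX B+\bW$ and write $S=\bX^T\bX$. Using $\E_{\bW}e^{\langle M,\bW\rangle}=e^{\|M\|_F^2/2}$, then the independence of the entries of $C$, and then $\cosh t\le e^{t^2/2}$, we get
\begin{equation}\label{eq:cosh}
\E_{\bW}L=\E_C\,e^{\langle C,SB\rangle}=\prod_{j,k}\cosh\bigl(a(SB)_{jk}\bigr)\le\exp\left\{\frac{a^2}{2}\|SB\|_F^2\right\}.
\end{equation}
Now apply Jensen's inequality in $\bW$ alone. Since $\E BB^T=a^2qI_p$,
$$
\KL(P_1\|P_0)=\E\log L\ \le\ \E\log\E_{\bW}L\ \le\ \frac{a^2}{2}\,\E\|SB\|_F^2=\frac{a^4q}{2}\,\E\|S\|_F^2 .
$$
The $p$ diagonal entries of $S$ are $\chi^2_n$ variables, with second moment $n^2+2n$. Each of the other $p(p-1)$ entries is a sum of $n$ independent centered terms of variance one, and so has second moment $n$. Thus $\E\|S\|_F^2=np(n+p+1)$. As $a^4pq=b^4/(4n^2)$,
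\begin{equation}\label{eq:kl}
\KL(P_1\|P_0)\le\frac{b^4}{8}\left(1+\frac{p+1}{n}\right).
\end{equation}
Inserting this in \eqref{eq:pinsker} proves \eqref{eq:main}.
\end{proof}

\begin{remark}
The position of the logarithm is what keeps the proof short. Moving the whole expectation inside it gives $\log\int L^2\,dP_0$, which is the chi-square method. The bound \eqref{eq:cosh} would then be useless: its exponent is quartic in $\bX$, so its right side has infinite mean.
\end{remark}

\section{The lower bound when $\Sigma_X=I$ and $\Sigma_Y=I$}\label{sec:id}

The class $\Theta(b)$ leaves $\Sigma_X$ and $\Sigma_Y$ free, but our proof does not gain by inflating them. Its alternatives have $\Sigma_X=I$ and $\Sigma_Y=I+B^TB$, and when $p+q\le\kappa n$,
\begin{equation}\label{eq:small}
\|B\|_F^2=\frac{b^2\sqrt{pq}}{2n}\le\frac{b^2\kappa}{4},
\end{equation}
which is below $1/4$ for the $b$ chosen in Theorem \ref{thm:main}. The alternatives in the proof of \cite{RISW} have both marginal covariances exactly equal to the identity. That feature is not part of their theorem, but we can recover it by shrinking the noise slightly. Let $\Theta_I(b)=\{\Sigma\in\Theta(b):\Sigma_X=I_p,\ \Sigma_Y=I_q\}$.

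\begin{proposition}\label{prop:id}
If $p+q\le\kappa n$ and $b^2\kappa\le2$, then every $\eta\in[\eta]_{n,p,q,\alpha}$ satisfies
$$
\inf_{\Sigma\in\Theta_I(b)}P_\Sigma(\eta=1)\le\alpha+\frac{b^2}{2}\sqrt{1+\kappa}.
$$
Hence the second assertion of Theorem \ref{thm:main} holds for $\Theta_I(b)$, with the same $b$.
\end{proposition}

\begin{proof}
By \eqref{eq:small}, the eigenvalues $\lambda_1,\dots,\lambda_q$ of $B^TB$ lie in $[0,1/2]$. For fixed $B$, let $Q_B$ be the law of $(\bX,\bX B+\bW)$, and let $\widetilde Q_B$ be the law of $(\bX,\bX B+\bW(I-B^TB)^{1/2})$. Then $\E_BQ_B=P_1$, and $\widetilde Q_B=P_\Sigma$ for some $\Sigma\in\Theta_I(b)$. The two laws differ only in the covariance of the $n$ noise vectors, so
\begin{align*}
\KL(\widetilde Q_B\|Q_B)&=n\,\KL\bigl(\N_q(0,I-B^TB)\,\big\|\,\N_q(0,I)\bigr)\\
&=\frac n2\sum_k\bigl(-\lambda_k-\log(1-\lambda_k)\bigr)\le\frac n2\sum_k\lambda_k^2=\frac n2\|B^TB\|_F^2 .
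\end{align*}
Summing over diagonal and off-diagonal entries gives
$$
\E\|B^TB\|_F^2=a^4\bigl(qp^2+q(q-1)p\bigr)\le a^4pq(p+q),
$$
so $\E_B\KL(\widetilde Q_B\|Q_B)\le b^4\kappa/8$. By Pinsker's inequality and the concavity of the square root,
$$
\inf_{\Sigma\in\Theta_I(b)}P_\Sigma(\eta=1)\le\E_B\widetilde Q_B(\eta=1)\le P_1(\eta=1)+\frac{b^2}{4}\sqrt\kappa .
$$
Finally, \eqref{eq:pinsker} and \eqref{eq:kl} give $P_1(\eta=1)\le\alpha+b^2\sqrt{1+\kappa}/4$.
\end{proof}

\begin{remark}
Nothing is lost in the constants. With $\delta=\beta-\alpha$, the proof in \cite{RISW} takes $b<1/(2\sqrt\kappa)$ and $b\le\delta/((1+\delta)\sqrt{\log4})$. Any such $b$ has $b^2\kappa<1/4$ and $b<\min(\delta,1/2)$, so $b^2\sqrt{1+\kappa}=b\sqrt{b^2+b^2\kappa}<\delta$. Both \eqref{eq:main} and Proposition \ref{prop:id} therefore cover it. For fixed $\kappa$ they also allow $b$ of order $\sqrt\delta$, rather than $\delta$.
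\end{remark}

\section{Conclusion}

The lower bound of \cite{RISW} follows from a regression model with random signs, Jensen's and Pinsker's inequalities, and the second moment of a Gram matrix. The argument holds at every sample size, and for the class $\Theta(b)$ it needs only $\min(p,q)/n$ to be bounded. It would be interesting to know whether an equally short argument can give (a) the exact limiting power at the detection boundary, or (b) the right rates for sparse cross-covariances.

\end{document}
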